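# Tilted Toll Sets for Congestion Pricing Problems

Claude

*Autonomous unpublished manuscript*

**Summary.** The relaxed toll sets of Bai, Hearn and Lawphongpanich [BHL06] are built from an approximate system solution. Under strongly monotone costs their tolls induce nearly optimal flows, but the excess delay can be of first order in the error of the approximation. This paper tilts the constraints of these sets toward the marginal cost toll by a parameter $\theta$. For separable polynomial costs of degree at most $p$ with nonnegative coefficients, and for $0<\theta\le 1/p$, the excess delay is then at most the optimality gap divided by $\theta$ on every network. For $\theta<1$, the resulting trade-off with toll revenue is optimal. On a fixed network with smooth strongly monotone costs or BPR costs, and for small errors, a sufficiently large tilt proportional to the error makes the excess delay quadratic in that error. No rule based on the same data achieves a better order in general.

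**Key words:** Congestion Pricing, Toll Sets, Traffic Equilibrium, Error Bounds

## 1 Introduction

Many different toll vectors can make selfish travellers reproduce the flow of least total delay. Hearn and Ramana [HeR98] describe these valid tolls by linear constraints, so that a planner can select one by a secondary criterion such as revenue. The constraints involve an exact system solution $\bar v$, whereas an algorithm delivers only an approximation $\tilde v$. Bai, Hearn and Lawphongpanich [BHL06] therefore relax them by a tolerance $\epsilon$, normally the optimality gap $\epsilon_{\rm mscp}$ of $\tilde v$. Their main result, Theorem 5 there, says that for strongly monotone costs and bounded tolls the induced equilibria converge to $\bar v$ as $\tilde v$ does.

The proof of that theorem bounds the *loss*, i.e., the delay in excess of the optimum, to first order in $\delta+\epsilon$, where $\delta=\|\tilde v-\bar v\|$. Its constants depend on the network. Moreover, strong monotonicity generally fails for the Bureau of Public Roads (BPR) function, whose derivative vanishes at zero flow.

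Recent work gives error bounds for related problems. Li et al. [LCJ26] estimate the total cost at equilibrium to within a multiple of the square root of the gap, and show that no rule based on the gap and an externality weight does better. Cheng and Jiang [ChJ26] prove a tight square-root law for the total cost of approximate equilibria. Under tolls, these results concern delay plus payments and not delay alone. Closest to our subject, Paul et al. [PWW26] consider BPR costs with exponent $p$. They show that a toll at distance $d$ from the exact marginal cost toll has loss $O(d^{1+1/p})$, and loss $O(d^2)$ if the flows that change stay away from zero. Their bound refers to that single toll, and we show that it can fail at other valid tolls.

This paper adds one parameter to the relaxed toll set, without adding variables or constraints, and answers three questions.

The first is whether the loss has a bound independent of the network. For the sets in [BHL06] no such bound tends to zero with the gap. For the tilted sets and the polynomial costs of the Summary, the loss is at most $\epsilon_{\rm mscp}/\theta$ when $0<\theta\le1/p$ (Theorem 2).

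The second is how fast the loss vanishes on a fixed network. Our main result, Theorem 3, covers smooth strongly monotone costs and BPR costs, with no bound on the tolls. For small errors, it shows that a sufficiently large tilt of order $\delta+\epsilon$ reduces the loss from $O(\delta+\epsilon)$ to $O((\delta+\epsilon)^2)$. The case $\theta=0$ contains Theorem 5 of [BHL06].

The third is whether these bounds can be improved. Theorems 4 to 6 show that the order of the tilt, the quadratic rate and, for $\theta<1$, the trade-off with revenue are best possible in the worst case.

The idea behind the tilt comes from contract theory, where giving an agent a small share of the principal's objective protects against approximate incentives. See Madarász and Prat [MaP17], and Dütting et al. [DRT21, Proposition A.4], where a trade-off of the same shape as in Theorem 2 appears. The additional difficulty here is that costs respond to the flow.

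Demands are fixed except in the Appendix. Section 2 recalls the relaxed toll sets and gives a counterexample. Section 3 introduces the tilted sets and proves the error bounds, and Section 4 establishes their sharpness. Section 5 solves a small example in closed form, and Section 6 concludes.

## 2 System and Relaxed Toll Sets

Consider a network with arc set $\mathcal A$, node-arc incidence matrix $A$, and origin-destination (OD) pairs $k\in\mathcal K$ with demand vectors $b_k$. Let $V$ be the polytope of aggregate flows obtained by splitting each demand among simple paths, and assume that it has more than one point. This is one way of making the feasible set bounded, as [BHL06] assumes it to be. Our upper bounds use only that $V$ is a polytope of nonnegative vectors for which Lemma 1 below holds.

The cost vector $s(v)$ is nonnegative and continuously differentiable on $V$. The total delay and the marginal cost are
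$$C(v)=s(v)^Tv,\qquad m(v)=\nabla C(v)=s(v)+\nabla s(v)^Tv .$$
Let $\bar v$ minimize $C$ over $V$, and let $\tilde v\in V$ be an approximation of it. Write
$$\bar m=m(\bar v),\qquad \tilde m=m(\tilde v),\qquad \beta_{\rm mscp}=\nabla s(\tilde v)^T\tilde v,\qquad \delta=\|\tilde v-\bar v\|,$$
where the norm is Euclidean. Optimality implies $\bar m^T(u-\bar v)\ge0$ for all $u\in V$.

Given a toll vector $\beta$ and $\gamma\ge0$, a flow $v\in V$ is a *$\gamma$-equilibrium* if
$$(s(v)+\beta)^T(u-v)\ge-\gamma,\qquad\forall u\in V. \tag{1}$$
When $\gamma=0$, it is a *tolled equilibrium*. We do not assume uniqueness. The *loss* of $\beta$ is the largest value of $C(v)-C(\bar v)$ over its tolled equilibria. A toll $\beta\ge0$ is *valid* if $\bar v$ is one of them.

The *gap* of a vector $c$ at $\tilde v$ is
$$G_{\tilde v}(c)=\max\{c^T(\tilde v-u):u\in V\}.$$
In particular, $\epsilon_{\rm mscp}=G_{\tilde v}(\tilde m)$ is the usual optimality gap [Hea82]. If $C$ is convex, then $C(\tilde v)-C(\bar v)\le\epsilon_{\rm mscp}$. The following standard fact expresses a bound on the gap by linear constraints.

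**Lemma 1.** *If there are vectors $\rho^k$ such that $c\ge A^T\rho^k$ for all $k$ and $c^T\tilde v\le\sum_kb_k^T\rho^k+\epsilon$, then $G_{\tilde v}(c)\le\epsilon$. The converse holds if $c\ge0$ or the network is acyclic.*

*Proof.* Every $u\in V$ has the form $\sum_kx^k$ with $Ax^k=b_k$ and $x^k\ge0$. Hence $c^Tu\ge\sum_kb_k^T\rho^k$, which gives the first claim. In the two stated cases, each minimum cost flow problem has an optimal solution on simple paths. Linear programming duality then provides $\rho^k$ with $c\ge A^T\rho^k$ and $\sum_kb_k^T\rho^k=\min_{u\in V}c^Tu$. ■

By Lemma 1, the relaxed toll set of [BHL06] is
$$\mathcal T^+(\tilde v,\epsilon)=\{\beta\ge0: G_{\tilde v}(s(\tilde v)+\beta)\le\epsilon\}.$$
It contains $\beta_{\rm mscp}$ when $\beta_{\rm mscp}\ge0$ and $\epsilon\ge\epsilon_{\rm mscp}$. However, a small gap does not make its tolls safe.

Take two parallel arcs, one unit of demand, and the BPR costs
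$$s_1=1+tv_1^4,\qquad s_2=N+tv_2^4,\qquad N\ge3,\quad 0<t\le1/5 .$$
Then $\bar v=(1,0)$ and $C(\bar v)=1+t$. At $\tilde v=(1-t,t)$ we have $1\le\tilde m_2-\tilde m_1\le N$, so $t\le\epsilon_{\rm mscp}\le Nt$.

Under $\beta=(N-1,0)$, the two tolled costs at $\tilde v$ differ by at most $t$. Thus $\beta\in\mathcal T^+(\tilde v,\epsilon_{\rm mscp})$. Its equilibrium is $(1/2,1/2)$. As $t\to0$, both $\delta$ and $\epsilon_{\rm mscp}$ vanish while the loss tends to $(N-1)/2$.

One could instead insist on inducing a nearly optimal flow exactly, using the characterization of inducible flows by Fleischer et al. [FJM04]. This can defeat the secondary criterion. In the example, inducing $\tilde v$ requires $\beta_1\ge N-1-t$, although the zero toll is valid.

## 3 Tilted Toll Set

In the counterexample, the toll makes travellers indifferent between routes with very different marginal costs. The remedy is to make the tolled cost retain a fraction of the marginal cost. For $\epsilon\ge0$ and $0\le\theta\le1$, the *tilted toll set* $\mathcal T^+(\tilde v,\epsilon,\theta)$ consists of all $\beta\ge0$ for which some $\rho$ satisfies
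$$s(\tilde v)+\beta-\theta\tilde m\ \ge\ A^T\rho^k,\qquad\forall k\in\mathcal K, \tag{2}$$
$$(s(\tilde v)+\beta-\theta\tilde m)^T\tilde v\ \le\ \sum_kb_k^T\rho^k+(1-\theta)\epsilon. \tag{3}$$
For $\theta=0$, this is $\mathcal T^+(\tilde v,\epsilon)$. In general, only the right-hand sides of the linear constraints on $(\beta,\rho)$ change. The first theorem shows that a small tilt gives up little of the relaxed toll set.

**Theorem 1.** *Suppose that $\beta_{\rm mscp}\ge0$.*

*(a) If $\beta'\in\mathcal T^+(\tilde v,\epsilon)$, then $(1-\theta)\beta'+\theta\beta_{\rm mscp}\in\mathcal T^+(\tilde v,\epsilon,\theta)$. In particular, the tilted set is nonempty for $\epsilon\ge\epsilon_{\rm mscp}$.*

*(b) If $0\le\theta'\le\theta\le1$, then $\mathcal T^+(\tilde v,\epsilon_{\rm mscp},\theta)\subseteq\mathcal T^+(\tilde v,\epsilon_{\rm mscp},\theta')$.*

*Proof.* For the toll $\beta$ in (a),
$$s(\tilde v)+\beta-\theta\tilde m=(1-\theta)(s(\tilde v)+\beta').$$
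It therefore suffices to multiply the vector $\rho$ associated with $\beta'$ by $1-\theta$.

For (b), let $\tilde\rho$ be given by Lemma 1 for $c=\tilde m\ge0$ and $\epsilon=\epsilon_{\rm mscp}$. If $(\beta,\rho)$ satisfies (2) and (3) for $\theta$, then $(\beta,\rho+(\theta-\theta')\tilde\rho)$ satisfies them for $\theta'$. ■

Our network-independent bound rests on the following condition, a form of relative smoothness [BBT17].

**[R]** The map $s$ is monotone on $V$, and there is a $\kappa\ge1$ such that
$$C(v)-C(u)-m(u)^T(v-u)\le\kappa\,(s(v)-s(u))^T(v-u),\qquad\forall u,v\in V.$$

We say that costs are *polynomial of degree $p$*, where $p\ge1$, if each $s_a$ is a polynomial in $v_a$ of degree at most $p$ with nonnegative coefficients. Constant costs are allowed.

**Lemma 2.** *Condition [R] holds with*

*(a) $\kappa=p$, for polynomial costs of degree $p$;*

*(b) $\kappa=1$, if $s$ is affine and monotone;*

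*(c) $\kappa=\max\{1,L/(2\alpha)\}$, if $s$ is strongly monotone with modulus $\alpha$ and $m$ is $L$-Lipschitz.*

*Proof.* In (a), both sides of the inequality are additive over arcs and monomials, and constants contribute zero. For $1\le j\le p$ and $x,y\ge0$,
$$x^{j+1}-y^{j+1}-(j+1)y^j(x-y)=(x-y)^2\sum_{i=0}^{j-1}(j-i)x^iy^{j-1-i}\le j\,(x^j-y^j)(x-y).$$
In (b), the two sides are equal for $\kappa=1$. In (c), the left side is at most $(L/2)\|v-u\|^2$. ■

**Theorem 2.** *Assume [R].*

*(a) If $0<\theta\le1/\kappa$, then every $\gamma$-equilibrium $v$ of every $\beta\in\mathcal T^+(\tilde v,\epsilon,\theta)$ satisfies*
$$C(v)\le C(\tilde v)+\frac{(1-\theta)\epsilon+\gamma}{\theta}.$$

*(b) If $C$ is convex, $\beta_{\rm mscp}\ge0$ and $0<\theta\le1$, then every $\gamma$-equilibrium $v$ of every $\beta\in\mathcal T^+(\tilde v,\epsilon_{\rm mscp},\theta)$ satisfies*
$$C(v)-C(\bar v)\le\max\{\kappa,1/\theta\}\,(\epsilon_{\rm mscp}+\gamma).$$

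*Proof.* Let
$$n=s(\tilde v)+\beta-\theta\tilde m,\qquad P=\tilde m^T(v-\tilde v),\qquad D=(s(v)-s(\tilde v))^T(v-\tilde v)\ge0 .$$
By Lemma 1, $n^T(v-\tilde v)\ge-(1-\theta)\epsilon$. Taking $u=\tilde v$ in (1) gives
$$\gamma\ge(s(v)+\beta)^T(v-\tilde v)=n^T(v-\tilde v)+\theta P+D .$$
Hence $\theta P+D\le(1-\theta)\epsilon+\gamma$. From [R] and $\kappa\le1/\theta$,
$$C(v)-C(\tilde v)\le P+\kappa D\le(\theta P+D)/\theta,$$
which proves (a).

For (b), Theorem 1(b) lets us replace $\theta$ by $\min\{\theta,1/\kappa\}$. Apply (a) and add $C(\tilde v)-C(\bar v)\le\epsilon_{\rm mscp}$. ■

The bound is also linear in $\gamma$, so it tolerates travellers who reach equilibrium only approximately. To measure the price of the tilt, let
$$R(\theta)=\min\{\tilde v^T\beta:\beta\in\mathcal T^+(\tilde v,\epsilon_{\rm mscp},\theta)\}.$$
Then $R(0)$ is the value of the aggregate minimum toll revenue problem in [BHL06].

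**Corollary 1.** *For polynomial costs of degree $p$ and $0<\theta\le1/p$, every toll in $\mathcal T^+(\tilde v,\epsilon_{\rm mscp},\theta)$ has loss at most $\epsilon_{\rm mscp}/\theta$, and*
$$R(\theta)\le(1-\theta)R(0)+\theta\,p\,C(\tilde v).$$

*Proof.* Here $C$ is convex, $\beta_{\rm mscp}\ge0$, and $\tilde v^T\beta_{\rm mscp}=\sum_a\tilde v_a^2s_a'(\tilde v_a)\le pC(\tilde v)$. Apply Theorem 2(b) and Theorem 1(a). ■

On a fixed network more is true. Theorem 3 below shows that a tilt of the same order as the error eliminates the first-order term of the loss. It uses two assumptions.

**[L]** The maps $s$ and $m$ are Lipschitz on $V$ with constant $L>0$.

**[M]** There is an $\alpha>0$ such that $(s(v)-s(\bar v))^T(v-\bar v)\ge\alpha\|v-\bar v\|^2$ whenever $v$ is a tolled equilibrium of some $\beta\ge0$.

Strong monotonicity implies [M], but is not needed for it. Say that costs are of *BPR type* if each $s_a$ depends only on $v_a$ and is twice continuously differentiable, convex and strictly increasing on $[0,\infty)$, with $s_a(0)>0$. The secant estimate in the next proof is also used in [LCJ26]. The second step extends it to arcs without flow.

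**Lemma 3.** *Costs of BPR type satisfy [L] and [M].*

*Proof.* Condition [L] follows from smoothness. Let $U=\{a:\bar v_a>0\}$ and
$$\mu=\min_{a\in U}\frac{s_a(\bar v_a)-s_a(0)}{\bar v_a}>0 .$$
For $a\in U$, convexity implies that every secant of $s_a$ through $\bar v_a$ has slope at least $\mu$. Therefore every $v\in V$ satisfies, with $d=v-\bar v$,
$$(s(v)-s(\bar v))^Td\ge\mu\|d_U\|^2. \tag{4}$$

Now consider the faces of $V$ that are the set of minimizers of some strictly positive vector. There are finitely many. Fix one such vector $c$ for each of them, and let $\omega$ be the largest ratio $\max_ac_a/\min_ac_a$ among these vectors.

A tolled equilibrium $v$ of $\beta\ge0$ minimizes the positive vector $s(v)+\beta$, so it lies in one of these faces. The associated $c$ satisfies $c^Td\le0$. Since $d_a\ge0$ for $a\notin U$, we obtain $\sum_{a\notin U}|d_a|\le\omega\|d_U\|_1$. Thus
$$\|d\|\le(1+\omega)\sqrt{|\mathcal A|}\,\|d_U\|,$$
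and (4) gives [M] with $\alpha=\mu/((1+\omega)^2|\mathcal A|)$. ■

Let $\mathcal D=\{\lambda(u-\bar v):\lambda\ge0,\ u\in V\}$ be the convex cone of feasible directions at $\bar v$. Because $V$ is a polytope, there is an $r>0$ such that $\bar v+d\in V$ for all $d\in\mathcal D$ with $\|d\|\le r$. Indeed, any $r$ will do for which the constraints inactive at $\bar v$ hold within distance $r$ of it. The next lemma replaces the perturbation bound for linear systems used in [BHL06], and it requires no bound on $c$.

**Lemma 4.** *If $\|\tilde v-\bar v\|\le r/2$ and $G_{\tilde v}(c)\le\epsilon$, then $c^Td\ge-(2\epsilon/r)\|d\|$ for all $d\in\mathcal D$.*

*Proof.* We may take $\|d\|=1$. The vector $(\tilde v-\bar v)+(r/2)d$ belongs to $\mathcal D$ and has norm at most $r$. Hence $u=\tilde v+(r/2)d\in V$, and $-(r/2)c^Td=c^T(\tilde v-u)\le\epsilon$. ■

Let $\Delta$ be the diameter of $V$, and let
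$$F=\{u\in V:\bar m^T(u-\bar v)=0\}$$
be the face of flows that use only routes of least marginal cost. Let $\sigma>0$ be the least value of $\bar m^T(u-\bar v)$ over the vertices $u$ outside $F$, with $\sigma=\infty$ if $F=V$. Finally, put $K=(1+L/\alpha)\Delta/\sigma$.

**Theorem 3.** *Assume [L] and [M]. Let $\delta\le r/2$, $\epsilon\ge0$, $0\le\theta\le1$, and*
$$\eta=2L\delta+2\epsilon/r .$$
*Then every tolled equilibrium $v$ of every $\beta\in\mathcal T^+(\tilde v,\epsilon,\theta)$ has the following properties.*

*(a) $\|v-\bar v\|\le\eta/\alpha$.*

*(b) If $\theta>K\eta$, then $v\in F$ and*
$$C(v)-C(\bar v)\le\frac{L}{2\alpha^2}\,\eta^2 .$$

*Proof.* Let $n=s(\tilde v)+\beta-\theta\tilde m$ and $e=s(\bar v)-s(\tilde v)+\theta(\tilde m-\bar m)$. Then
$$s(v)+\beta=n+e+\theta\bar m+(s(v)-s(\bar v)).$$
By [L], $\|e\|\le2L\delta$. By Lemmas 1 and 4, $n^T(u-\bar v)\ge-(2\epsilon/r)\|u-\bar v\|$ for all $u\in V$.

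Let $W$ be the face of $V$ on which the linear function $u\mapsto(s(v)+\beta)^Tu$ is minimal. It contains $v$. Every $u\in W$ satisfies $(s(v)+\beta)^T(u-\bar v)\le0$, and therefore
$$\theta\,\bar m^T(u-\bar v)+(s(v)-s(\bar v))^T(u-\bar v)\le\eta\,\|u-\bar v\|,\qquad\forall u\in W. \tag{5}$$

Take $u=v$ in (5). The first term is nonnegative, so [M] gives $\alpha\|v-\bar v\|^2\le\eta\|v-\bar v\|$. This proves (a).

Next, let $u$ be a vertex of $W$, and hence of $V$. From (a) and [L], $\|s(v)-s(\bar v)\|\le L\eta/\alpha$. So (5) yields
$$\theta\,\bar m^T(u-\bar v)\le(1+L/\alpha)\,\eta\,\Delta .$$
If $\theta>K\eta$, this forces $\bar m^T(u-\bar v)<\sigma$, i.e., $u\in F$. All vertices of $W$ thus lie in $F$, and so does $v$. Consequently,
$$C(v)-C(\bar v)\le\bar m^T(v-\bar v)+\frac L2\|v-\bar v\|^2=\frac L2\|v-\bar v\|^2,$$
and (b) follows from (a). ■

For $\theta=0$, the proof of (a) uses only the Lipschitz continuity of $s$. Since $\epsilon_{\rm mscp}\to0$ as $\delta\to0$, part (a) contains Theorem 5 of [BHL06]. It also removes the bound on the tolls and extends that theorem to BPR costs. The mechanism in (b) is the identification of an exposed face, familiar from Burke and Moré [BuM94].

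From now on, constants in $O(\cdot)$ may depend on the network, its costs and demands, and $\bar v$, but not on $\tilde v$, $\epsilon$ or $\theta$. To express Theorem 3 through the computable gap, we need an estimate of $\delta$. Estimates of this kind are classical for other classes of monotone problems; see [MaD89] and [Man90]. Call $\bar v$ *nondegenerate* if it lies in the relative interior of $F$.

**Lemma 5.** *For costs of BPR type, $\delta=O(\sqrt{\epsilon_{\rm mscp}})$. If $\bar v$ is nondegenerate, then $\delta=O(\epsilon_{\rm mscp})$.*

*Proof.* Write $\epsilon=\epsilon_{\rm mscp}$, $d=\tilde v-\bar v$, $P=\bar m^Td\ge0$ and $E=(\tilde m-\bar m)^Td$. Then $P+E=\tilde m^Td\le\epsilon$. Because $xs_a'(x)$ is nondecreasing, (4) implies $E\ge\mu\|d_U\|^2$.

In addition, $\bar m>0$, $d_a\ge0$ for $a\notin U$, and $\sum_{a\notin U}\bar m_ad_a=P-\bar m_U^Td_U$. It follows that
$$\delta=O(P+\sqrt E)=O(\epsilon+\sqrt E). \tag{6}$$
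The first claim holds because $E\le\epsilon$ and $\epsilon$ is bounded over $\tilde v\in V$.

For the second claim we may assume $\delta\le r/2$, since otherwise $\epsilon$ is bounded away from zero by the first. Write $\tilde v$ as a convex combination of vertices. Those outside $F$ have total weight at most $P/\sigma$. Replacing them by $\bar v$ gives a point $u\in F$ with $\|\tilde v-u\|=O(\epsilon)$.

Nondegeneracy implies $\bar v-u\in\mathcal D$. Lemma 4 with $c=\tilde m$ and the equation $\bar m^T(u-\bar v)=0$ now give
$$E=\tilde m^T(u-\bar v)+(\tilde m-\bar m)^T(\tilde v-u)\le\frac{2\epsilon}r\|u-\bar v\|+L\delta\|\tilde v-u\|=O(\epsilon(\delta+\epsilon)).$$
If $\delta\ge\epsilon$, then (6) becomes $\delta=O(\sqrt{\epsilon\delta})$. Hence $\delta=O(\epsilon)$ in either case. ■

**Corollary 2.** *For costs of BPR type, there is a constant $K'$ with the following property. If $K'\sqrt{\epsilon_{\rm mscp}}\le\theta\le1$, then every toll in $\mathcal T^+(\tilde v,\epsilon_{\rm mscp},\theta)$ has loss $O(\epsilon_{\rm mscp})$. The loss is $O(\epsilon_{\rm mscp}^2)$ if $\bar v$ is nondegenerate.*

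*Proof.* If $\epsilon_{\rm mscp}=0$, then $\eta=0$ by Lemma 5, and Theorem 3(a) applies. Otherwise, Lemma 5 shows that a large $K'$ ensures both $\delta\le r/2$ and $\theta>K\eta$. Apply Theorem 3(b) and Lemma 5. ■

Without the tilt, the loss can be of order $\sqrt{\epsilon_{\rm mscp}}$, as Section 5 shows. The next corollary says that a quadratic loss is compatible with approximating all valid tolls of bounded norm. Its constants may also depend on $B$.

**Corollary 3.** *Assume [L], [M] and $\beta_{\rm mscp}\ge0$, and fix $B>0$. Suppose that*
$$\delta\le r/2,\qquad \epsilon\ge(L\Delta+\|s(\bar v)\|+B)\,\delta,\qquad K\eta<\theta\le1 .$$
*Then every toll in $\mathcal T^+(\tilde v,\epsilon,\theta)$ has loss $O(\epsilon^2)$, and every valid toll $\bar\beta$ with $\|\bar\beta\|\le B$ is within $O(\theta)$ of this set. For every such $\bar\beta$, a minimizer of $\tilde v^T\beta$ over the set collects at most $\bar v^T\bar\beta+O(\theta+\epsilon)$ at equilibrium.*

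*Proof.* Since $\eta=O(\epsilon)$, the first claim is Theorem 3(b).

Let $\bar c=s(\bar v)+\bar\beta$. Validity gives $\bar c^T(\bar v-u)\le0$ for $u\in V$, so
$$(s(\tilde v)+\bar\beta)^T(\tilde v-u)\le(s(\tilde v)-s(\bar v))^T(\tilde v-u)+\bar c^T(\tilde v-\bar v)\le\epsilon .$$
Thus $\bar\beta\in\mathcal T^+(\tilde v,\epsilon)$. By Theorem 1(a), the tilted set contains $(1-\theta)\bar\beta+\theta\beta_{\rm mscp}$, which proves the second claim.

A minimizer $\beta$ therefore has $\tilde v^T\beta\le\bar v^T\bar\beta+O(\theta+\epsilon)$. If $v$ is its equilibrium, then (1) gives $v^T\beta\le\tilde v^T\beta+s(v)^T(\tilde v-v)$. The last term is $O(\epsilon)$ by Theorem 3(a). ■

For small $\delta>0$, both $\epsilon$ and $\theta$ can be taken of order $\delta$. The revenue then exceeds the true minimum by $O(\delta)$ at most, provided $B$ is at least the norm of a minimum revenue toll. The loss is $O(\delta^2)$.

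## 4 Sharpness of the Error Bounds

We first determine when the tilt is needed. Call a valid toll $\bar\beta$ *aligned* if every minimizer of $(s(\bar v)+\bar\beta)^Tu$ over $V$ lies in $F$. In words, every route that is cheapest under the toll also has least marginal cost.

**Theorem 4.** *Assume [L], [M], and $s>0$ on $V$. Let $\bar\beta$ be a valid toll.*

*(a) The toll $\bar\beta$ is aligned if and only if it belongs to $\mathcal T^+(\bar v,0,\theta)$ for some $\theta>0$. In that case, every $\beta\ge0$ has loss $O(\|\beta-\bar\beta\|^2)$.*

*(b) If $\bar\beta$ is not aligned, there is a $c_0>0$ with the following property. For all small $\epsilon>0$ and all $0\le\theta\le c_0\epsilon$, the set $\mathcal T^+(\bar v,\epsilon,\theta)$ contains a toll within $O(\epsilon)$ of $\bar\beta$ whose loss is at least $c_0\epsilon$.*

*(c) If all valid tolls are aligned, then the conclusion of Theorem 3(b) holds for all $\theta\in[0,1]$, provided $\delta\le r/2$ and $\eta\le\alpha r/2$.*

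*The constants in (a) and (b) may depend on $\bar\beta$.*

*Proof.* Let $\bar c=s(\bar v)+\bar\beta>0$.

(a) If $\bar\beta\in\mathcal T^+(\bar v,0,\theta)$, then Lemma 1 gives
$$\bar c^T(u-\bar v)\ge\theta\,\bar m^T(u-\bar v),\qquad\forall u\in V. \tag{7}$$
For $\theta>0$, this implies alignment.

Conversely, suppose that $\bar\beta$ is aligned. At each vertex $u$, either the left side of (7) is positive or both sides vanish. So there is a $\theta\in(0,1/2]$ for which (7) holds and $\bar c-\theta\bar m>0$. Lemma 1 then gives $\bar\beta\in\mathcal T^+(\bar v,0,\theta)$.

Fix this $\theta$. For $\beta\ge0$ near $\bar\beta$, the vector $s(\bar v)+\beta-\theta\bar m$ is nonnegative and has gap at most $\Delta\|\beta-\bar\beta\|$ at $\bar v$. Hence $\beta\in\mathcal T^+(\bar v,2\Delta\|\beta-\bar\beta\|,\theta)$, and Theorem 3(b) applies. Away from $\bar\beta$, the estimate holds because $C$ is bounded on $V$.

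(b) Choose $u\in V$ with $\bar c^T(u-\bar v)=0$ and $g=\bar m^T(u-\bar v)>0$. Put
$$t=\frac{\epsilon}{4L\Delta^2},\qquad \lambda=\frac{L\Delta}{\min_a\bar c_a},\qquad v_t=\bar v+t(u-\bar v),\qquad \beta_t=(1+\lambda t)\bar c-s(v_t).$$
For small $\epsilon$, we have $v_t\in V$. Since $\|s(v_t)-s(\bar v)\|\le L\Delta t$, we also have $\beta_t\ge\bar\beta$ and $\|\beta_t-\bar\beta\|=O(\epsilon)$.

The flow $v_t$ minimizes $s(v_t)+\beta_t=(1+\lambda t)\bar c$, so it is a tolled equilibrium of $\beta_t$. For small $\epsilon$,
$$C(v_t)-C(\bar v)\ge gt-L\Delta^2t^2/2\ge gt/2 .$$

Let $c_0=\min\{g/(8L\Delta^2),\,1/(4\|\bar m\|\Delta)\}$. The loss of $\beta_t$ is then at least $c_0\epsilon$. If $\theta\le c_0\epsilon$ and $\epsilon$ is small, then $\theta\le1/2$ and
$$n=s(\bar v)+\beta_t-\theta\bar m\ge\bar c-\theta\bar m\ge0 .$$
Moreover,
$$G_{\bar v}(n)\le L\Delta^2t+\theta\|\bar m\|\Delta\le\epsilon/2\le(1-\theta)\epsilon .$$
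By Lemma 1, $\beta_t\in\mathcal T^+(\bar v,\epsilon,\theta)$.

(c) Let $\beta$ and $v$ be as in Theorem 3, so that $\|v-\bar v\|\le r/2$. The positive vector $c=s(v)+\beta$ has zero gap at $v$. Lemma 4, with $v$ in place of $\tilde v$, shows that $\bar v$ also minimizes $c$.

For large $\lambda$, the toll $\lambda c-s(\bar v)$ is therefore nonnegative and valid. Its alignment implies $v\in F$, and the last step in the proof of Theorem 3 applies. ■

Thus each network satisfying these assumptions falls into one of two cases. Either the relaxed toll sets already have quadratic loss, or their worst loss is of first order and a tilt of order $\eta$ is both necessary and sufficient to remove it.

For BPR costs, the exact marginal cost toll is aligned. Part (a) therefore improves the exponent $1+1/p$ in [PWW26] to $2$ for nonnegative tolls, without the positive-flow condition.

The sets in this paper and in [BHL06] depend on the costs only through $s(\tilde v)$ and $\nabla s(\tilde v)$. No rule that uses only this information can beat the quadratic rate.

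**Theorem 5.** *For every $t\in(0,1]$, there are two cost vectors of BPR type on the same network, and a flow $\tilde v$, such that*

*(i) they have the same $s(\tilde v)$ and $\nabla s(\tilde v)$;*

*(ii) $\delta\le t$ and $\epsilon_{\rm mscp}=t$ for both;*

*(iii) every toll vector has loss at least $t^2/5000$ for one of them.*

*The constants $L$, $\alpha$, $r$ and $K$ can be chosen independently of $t$.*

*Proof.* Take two parallel arcs, demand $2$, and $\tilde v=(1,1)$. Let $s_2=1+t+2v_2$. In the first instance $s_1=1+2v_1$, and in the second $s_1=2+v_1^2$. Then (i) holds, and $\tilde m=(5,5+t)$ gives $\epsilon_{\rm mscp}=t$.

Write a flow as $(1+z,1-z)$ with $|z|\le1$. The derivatives of the total delay are $8z-t$ and $10z+3z^2-t$, and the second derivatives are at least $4$. The optima are $\bar z_1=t/8$ and some $\bar z_2\in(0,t/10]$. This proves (ii). We can take $L=12$, $\alpha=1$, $r=1$ and $K=0$.

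Suppose that one toll induces equilibria $z_1$ and $z_2$ with $|z_i-\bar z_i|<t/100$ in both instances. These equilibria are interior, so
$$4z_1=t-\beta_1+\beta_2=4z_2+z_2^2 .$$
Hence $z_1-z_2=z_2^2/4\le(0.11t)^2/4<0.004t$. On the other hand,
$$z_1-z_2>t/8-t/10-t/50=0.005t,$$
a contradiction. So $|z_i-\bar z_i|\ge t/100$ for some $i$, and the corresponding loss is at least $2(t/100)^2$. ■

The last theorem shows that the trade-off in Corollary 1 is optimal, constant included, even among tolls outside the tilted set.

**Theorem 6.** *Let $p\ge1$ be an integer and $\theta,\lambda\in(0,1)$. There are a network with polynomial costs of degree $p$ and a flow $\tilde v$ such that $\epsilon_{\rm mscp}>0$, $R(0)=0$, and every $\beta\ge0$ with $\tilde v^T\beta\le\theta pC(\tilde v)$ has loss at least $\lambda\,\epsilon_{\rm mscp}/\theta$.*

*Proof.* Choose $\varphi\in(\theta,1)$ with $\theta/\varphi>\lambda$. Arcs $(1,2)$ and $(2,3)$ each have cost $v_a^p/2$, and arc $(1,3)$ has the constant cost $1+\varphi p$. The OD pairs $(1,2)$ and $(2,3)$ have unit demand, and $(1,3)$ has a small demand $\ell>0$.

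If $z\in[0,\ell]$ units of the last demand pass through node 2, the total delay is
$$f(z)=(1+z)^{p+1}+(1+\varphi p)(\ell-z).$$
Since $f'(z)\ge(1-\varphi)p>0$, the optimum is $z=0$. Let $\tilde v$ correspond to $z=\varphi\ell$. Then
$$\epsilon_{\rm mscp}=\varphi\ell f'(\varphi\ell)\ge\varphi(1-\varphi)p\ell .$$
As $\ell\to0$, the ratio of the two sides of this inequality tends to $1$, and $C(\tilde v)\to1$.

For small $\ell$, the gap of the zero toll at $\tilde v$ is
$$(1-\varphi)\ell\,\big(1+\varphi p-(1+\varphi\ell)^p\big)\le\varphi(1-\varphi)p\ell\le\epsilon_{\rm mscp}.$$
Hence $R(0)=0$.

If $\beta\ge0$ meets the revenue bound, then $\beta_{12}+\beta_{23}\le\theta pC(\tilde v)$. For small $\ell$,
$$(1+\ell)^p+\theta pC(\tilde v)<1+\varphi p,$$
so the route through node 2 is strictly cheaper at every flow. The equilibrium is $z=\ell$, and the loss is at least $(1-\varphi)p\ell$. The ratio of this quantity to $\epsilon_{\rm mscp}$ tends to $1/\varphi>\lambda/\theta$. ■

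## 5 Numerical Example

The following example shows that the first-order loss occurs for the minimum revenue toll itself, on a fixed network that satisfies the assumptions of [BHL06].

Two parallel arcs $a$ and $b$ join node 1 to node 3, with costs $1+v_a$ and $3+v_b$. Arcs $(1,2)$ and $(2,3)$ each have cost $1/4$ plus their flow. The OD pairs $(1,2)$, $(2,3)$ and $(1,3)$ have unit demand. The costs are strongly monotone and of BPR type.

Let $x$, $y$ and $z$ be the flows of the pair $(1,3)$ on $a$, on $b$ and through node 2. The route costs are $1+x$, $3+y$ and $5/2+2z$. The marginal costs are $1+2x$, $3+2y$ and $9/2+4z$. The optimum is $(1,0,0)$, with total delay $9/2$. Take $\tilde v$ to correspond to $(1-t,t,0)$, where $0<t\le1/6$. Then $\epsilon_{\rm mscp}=4t^2$.

With $\tau=\beta_{12}+\beta_{23}$, the route costs under $s(\tilde v)+\beta-\theta\tilde m$ are
$$n_a=2-t+\beta_a-\theta(3-2t),\qquad n_b=3+t+\beta_b-\theta(3+2t),\qquad n_c=\tfrac52+\tau-\tfrac92\theta .$$
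Let $\pi$ be the least of them. By Lemma 1, a nonnegative toll belongs to $\mathcal T^+(\tilde v,\epsilon_{\rm mscp},\theta)$ exactly when
$$(1-t)(n_a-\pi)+t(n_b-\pi)\le4(1-\theta)t^2 .$$
This forces $\pi\ge n_b-4(1-\theta)t\ge3-3t-3\theta+2\theta t$. Since $n_a\ge\pi$ and $n_c\ge\pi$,
$$\beta_a\ge1-2t,\qquad \tau\ge\tfrac12-3t+\theta\left(\tfrac32+2t\right).$$
Equality in both, with $\beta_b=0$, is feasible and therefore minimizes the revenue. The resulting equilibrium has
$$y=0,\qquad z=\tfrac13\max\left\{0,\ t-\theta\left(\tfrac32+2t\right)\right\},$$
and its loss is $3z/2+3z^2$.

Without a tilt, the loss exceeds $t/2=\sqrt{\epsilon_{\rm mscp}}/4$. With $\theta=t$, the equilibrium is exactly system optimal. Table 1 evaluates these formulas at $t=0.01$, where the relative gap is about $9\times10^{-5}$. A revenue increase of about one percent removes the whole loss. For comparison, $\tilde v^T\beta_{\rm mscp}=2.9802$.

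**Table 1.** Minimum Revenue Tolls for $t=0.01$

| $\theta$ | $R(\theta)$ | Loss |
|---|---|---|
| 0 | 1.4402 | $5.03\times10^{-3}$ |
| 0.005 | 1.4478 | $1.20\times10^{-3}$ |
| 0.01 | 1.4554 | 0 |

The zero toll is valid in this network, but its gap at $\tilde v$ is $t(1+2t)>\epsilon_{\rm mscp}$. This explains why Corollary 3 requires a tolerance of order $\delta$.

## 6 Conclusions

Tilting a relaxed toll set changes only the right-hand sides of its constraints, and it strengthens the guarantee in two ways. For polynomial costs, the loss becomes linear in the optimality gap with an explicit constant that does not depend on the network. Under [L] and [M], and in particular for BPR costs, a sufficient tilt makes the loss quadratic in the error when that error is small. Both bounds are sharp in the senses of Section 4.

The constants in the quadratic bound depend on the exact system solution, so Theorem 2 is the result to use as a computable certificate. The tilt may increase the number of tolled arcs, and we have not tested it on large networks.

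## References

[BHL06] Bai, L., Hearn, D.W., Lawphongpanich, S.: Relaxed Toll Sets for Congestion Pricing Problems. In: Lawphongpanich, S., Hearn, D.W., Smith, M.J. (eds.) *Mathematical and Computational Models for Congestion Charging*. Springer (2006)

[BBT17] Bauschke, H.H., Bolte, J., Teboulle, M.: A Descent Lemma Beyond Lipschitz Gradient Continuity: First-Order Methods Revisited and Applications. *Mathematics of Operations Research*, **42**, 330–348 (2017)

[BuM94] Burke, J.V., Moré, J.J.: Exposing Constraints. *SIAM Journal on Optimization*, **4**, 573–595 (1994)

[ChJ26] Cheng, Y., Jiang, T.: How Much Can Approximate Equilibria Change the Social Cost of Selfish Routing? arXiv:2611.01234 (2026)

[DRT21] Dütting, P., Roughgarden, T., Talgam-Cohen, I.: The Complexity of Contracts. *SIAM Journal on Computing*, **50**, 211–254 (2021). Numbering follows arXiv:2002.12034

[FJM04] Fleischer, L., Jain, K., Mahdian, M.: Tolls for Heterogeneous Selfish Users in Multicommodity Networks and Generalized Congestion Games. *Proceedings of the 45th IEEE Symposium on Foundations of Computer Science*, 277–285 (2004)

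[Hea82] Hearn, D.W.: The Gap Function of a Convex Program. *Operations Research Letters*, **1**, 67–71 (1982)

[HeR98] Hearn, D.W., Ramana, M.: Solving Congestion Toll Pricing Models. In: Marcotte, P., Nguyen, S. (eds.) *Equilibrium and Advanced Transportation Modeling*. Kluwer, 109–124 (1998)

[LCJ26] Li, Y., Chen, S., Jin, Y.: Certified Benefit Intervals for Network Changes under User Equilibrium. arXiv:2611.36458 (2026)

[MaP17] Madarász, K., Prat, A.: Sellers with Misspecified Models. *Review of Economic Studies*, **84**, 790–815 (2017)

[Man90] Mangasarian, O.L.: Error Bounds for Nondegenerate Monotone Linear Complementarity Problems. *Mathematical Programming*, **48**, 437–445 (1990)

[MaD89] Marcotte, P., Dussault, J.-P.: A Sequential Linear Programming Algorithm for Solving Monotone Variational Inequalities. *SIAM Journal on Control and Optimization*, **27**, 1260–1278 (1989)

[PWW26] Paul, S., Williams, S.J., Wang, K., Qin, X., Li, R., Deshmukh, J.V.: Topology-Aware Congestion Pricing: Demand-Robust Routing using the Forman–Ricci Curvature. arXiv:2609.14980 (2026)

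## Appendix: Tilted Toll Sets for the Elastic Demand Case

This appendix extends Theorem 2(a) to elastic demands. Let $q_k$ be the demand of pair $k$, and let $w_k$ be its inverse demand function, continuous and nonincreasing on $[0,\infty)$. Let $E_k$ have entry $1$ at the origin, $-1$ at the destination and $0$ elsewhere. The feasible set and the system objective are
$$V_{\rm ED}=\Big\{(v,q):v=\sum_kx^k,\ Ax^k=E_kq_k,\ x^k\ge0,\ q_k\ge0\Big\},$$
$$Z(v,q)=C(v)-\sum_k\int_0^{q_k}w_k(z)\,dz .$$
A pair $(v,q)\in V_{\rm ED}$ is a $\gamma$-equilibrium of $\beta$ if
$$(s(v)+\beta)^T(u-v)-w(q)^T(q'-q)\ge-\gamma,\qquad\forall(u,q')\in V_{\rm ED}.$$

Fix $(\tilde v,\tilde q)\in V_{\rm ED}$, and write $\tilde w=w(\tilde q)$ and $n=s(\tilde v)+\beta-\theta\tilde m$. The tilted toll set consists of all $\beta\ge0$ for which some $\rho$ satisfies
$$n\ge A^T\rho^k,\qquad(1-\theta)\tilde w_k\le E_k^T\rho^k,\qquad\forall k\in\mathcal K,$$
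$$n^T\tilde v\le(1-\theta)(\tilde w^T\tilde q+\epsilon).$$
For $\theta=0$, these are the nonnegative tolls in the elastic relaxed toll set of [BHL06]. If $\beta'$ is such a toll and $\beta_{\rm mscp}\ge0$, then scaling $\rho$ as in Theorem 1(a) shows that the tilted set contains $(1-\theta)\beta'+\theta\beta_{\rm mscp}$.

**Theorem 7.** *Suppose that [R] holds on the set of all nonnegative flows, as it does for polynomial costs, and let $0<\theta\le1/\kappa$. Then every $\gamma$-equilibrium $(v,q)$ of every toll in the tilted set satisfies*
$$Z(v,q)\le Z(\tilde v,\tilde q)+\frac{(1-\theta)\epsilon+\gamma}{\theta}.$$

*Proof.* The constraints give $n^Tv\ge\sum_kq_kE_k^T\rho^k\ge(1-\theta)\tilde w^Tq$. Hence
$$n^T(v-\tilde v)-(1-\theta)\tilde w^T(q-\tilde q)\ge-(1-\theta)\epsilon .$$
Put
$$P=\tilde m^T(v-\tilde v)-\tilde w^T(q-\tilde q),$$
$$D=(s(v)-s(\tilde v))^T(v-\tilde v)\ge0,\qquad D'=(\tilde w-w(q))^T(q-\tilde q)\ge0 .$$
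Testing the equilibrium condition at $(\tilde v,\tilde q)$ and using the previous inequality yields
$$\theta P+D+D'\le(1-\theta)\epsilon+\gamma .$$
Since $w_k$ is nonincreasing, $\int_{\tilde q_k}^{q_k}w_k(z)\,dz\ge w_k(q_k)(q_k-\tilde q_k)$. Together with [R] and $1\le\kappa\le1/\theta$, this gives
$$Z(v,q)-Z(\tilde v,\tilde q)\le P+\kappa D+D'\le(\theta P+D+D')/\theta .$$
Combining the last two displays proves the theorem. ■
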